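# Counting the Convex Landscape of Neural Networks: Sharp Bounds on Local Minima and Stationary Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Every local minimum of a two-layer ReLU network with weight decay solves a subsampled version of an equivalent convex program. We ask how many of these subsampled programs actually occur. We count distinct objective values, so permuting or splitting neurons adds nothing. Suppose there are $n$ samples of rank $r\ge3$, up to $P$ activation patterns and $m$ neurons, and let $k=\min(m,n)$. We prove that the largest possible number of local minimum values is $(P/k)^{\Theta(k)}$. The constant in the exponent is $1+o(1)$ when $r/n$ tends to $0$ or to $1$. For wide networks this gives $n^{(r-2+o(1))n}$ values in fixed rank, although the global optimum is then computable in polynomial time. In full rank, the maximum is $2^{(1+o(1))n^2}$ for local minima and $3^{(1+o(1))n^2}$ for Clarke stationary points. Hence almost all stationary values can be missed by every subsampling of the standard convex program. Finally, high-dimensional Gaussian inputs with arbitrary binary labels already produce $2^{\Omega(n^2)}$ different local minima.

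## 1 Introduction

A convex training problem ends at the same objective value whichever solver is used. A non-convex problem offers a list of possible final values, and the initialization and step sizes choose among them. The length of this list measures how much of the outcome is left to the optimizer.

For two-layer ReLU networks with weight decay, Ergen and Pilanci [1] describe the possible outcomes through one convex program, whose variables are indexed by the activation patterns of a single neuron. The full program gives the global optimum. Stationary points are associated with programs that keep only some of the patterns.

This description does not say how long the list is. The optimum of a subsampled program need not be a local minimum of the network, because a neuron may gain by changing its pattern. Many subsets of patterns may also share one optimum. We therefore ask:

*How many different values can the local minima and the stationary points take?*

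We show that, on a logarithmic scale, the number allowed by the convex program is attained.

### 1.1 Related work

The convex program originates in [2]. Wang, Lacotte and Pilanci [3] proved that Clarke stationary points solve subsampled programs indexed by *trichotomies*, which record zero preactivations separately. Theorem 2.2 of [1] asserts the same for the usual *dichotomies*. Our upper bounds follow from this viewpoint together with Carathéodory's theorem, as used in [2, 3]. The lower bounds are our contribution. Connectivity of the optimal set is studied in [4].

Spurious local minima of ReLU networks are known to exist in many settings [6, 7]. The closest counting result is due to Auer, Herbster and Warmuth [5], who constructed $\lfloor n/d\rfloor^d$ local minima for one sigmoidal neuron in dimension $d$. The counts in [8, 9] arise from different ways of distributing neurons within one predictor. The works [10, 11] bound the *fraction* of activation regions that contain bad minima, and [12] studies the exponential growth rate of the expected number of minima in random empirical risk problems. To our knowledge, neither a lower bound on the number of values that is superexponential in $n$, nor a matching pair of bounds, was known.

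We borrow two classical devices: Odlyzko's bound on cube points in a subspace [14], and sign-flip symmetry in the manner of Wendel [15].

### 1.2 Our contributions

- We determine the logarithm of the maximal count up to absolute constants, for every rank $r\ge3$ and every width. We find its leading constant when $r/n\to0$ or $r/n\to1$ (Theorem 2.1).
- We show that stationary values can greatly outnumber the optimal values of all subsampled dichotomy programs. Thus Theorem 2.2 of [1] must be restricted to local minima or stated with trichotomies (Corollary 4.1).
- We prove that an exponent of order $n^2$ is typical for high-dimensional Gaussian inputs, at every small weight decay (Theorem 5.1).

**Table 1.** Number of distinct values at width $m\ge n$. The first four rows are maxima over datasets.

| Data | Local minima | Stationary points | Result |
|---|---|---|---|
| Rank $2$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | Remark 3.1 |
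| Fixed rank $r\ge3$ | $n^{(r-2+o(1))n}$ | $n^{(r-2+o(1))n}$ | Theorem 2.1 |
| Any rank $r\ge3$ | $(2n/r)^{\Theta(nr)}$ | $(2n/r)^{\Theta(nr)}$ | Theorem 2.1 |
| Rank $n$ | $2^{n^2-O(n\log n)}$ | $3^{n^2-O(n\log n)}$ | Theorem 4.1 |
| Gaussian, $d\ge Cn^2$, perturbed binary labels | $2^{\Theta(n^2)}$ | $2^{\Theta(n^2)}$ | Theorem 5.1 |

### 1.3 Notation

The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^T$, and $K=XX^T$. Unmarked norms are Euclidean or spectral, and $\odot$ is the entrywise product. For $S\subseteq[n]$, we write $1_S$ for the indicator vector, $D_S=\operatorname{diag}(1_S)$ and $v_S=D_Sv$. A sign vector $\tau\in\{+,0,-\}^n$ has positive set $S(\tau)$ and zero set $Z(\tau)$. The letters $c,C$ denote positive absolute constants.

### 1.4 Preliminaries

For parameters $\theta=(u_j,\alpha_j)_{j=1}^m$, labels $y\in\mathbb R^n$ and $\beta>0$, the objective is

$$F(\theta)=\frac12\|f_\theta-y\|^2+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+\alpha_j^2\big),\qquad f_\theta=\sum_{j=1}^m(Xu_j)_+\alpha_j. \tag{1}$$

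Let $N_{\rm loc}(n,r,m)$ be the largest number of distinct values of $F$ at local minima. The maximum is over all $y$, all $\beta$, and all $X$ with at most $n$ rows and rank at most $r$. Define $N_{\rm st}(n,r,m)$ in the same way for Clarke stationary points. Every local minimum is stationary.

The hyperplanes $x_i^\perp$ cut $\mathbb R^d$ into at most

$$P=P(n,r)=2\sum_{i<r}\binom{n-1}{i}$$

chambers, with equality in general position [13].

A *block* is a pair $(A,\mathcal C)$ of a matrix and a polyhedral cone. A list of blocks defines the group Lasso

$$\min_{w_j\in\mathcal C_j}\ \frac12\Big\|\sum_jA_jw_j-y\Big\|^2+\beta\sum_j\|w_j\|. \tag{2}$$

A feasible point with residual $v=y-\sum_jA_jw_j$ is optimal exactly when, for every $j$,

$$v^TA_jw\le\beta\|w\|\ \text{ for all }w\in\mathcal C_j,\quad\text{with equality at }w=w_j. \tag{3}$$

The optimal residual is unique, and the optimal value is $\frac12\|y\|^2-\frac12\|y-v\|^2$.

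The program in [1] uses the *dichotomy blocks*
$$\big(\pm D_SX,\ \{w:(2D_S-I)Xw\ge0\}\big).$$
We also use the *trichotomy block* of a sign vector $\tau$,
$$\big(D_{S(\tau)}X,\ \{w:x_i^Tw=0\text{ for }i\in Z(\tau)\}\big).$$

## 2 The number of local minimum and stationary values

**Theorem 2.1.** Let $3\le r\le n$, $m\ge1$ and $k=\min(m,n)$. The following hold as $n\to\infty$, uniformly in $m$.

1. Uniformly in $r$,
$$c\,k\log(P/k)\le\log N_{\rm loc}\le\log N_{\rm st}\le C\,k\log(P/k).$$
2. If $r/n\to0$, then both $\log N_{\rm loc}$ and $\log N_{\rm st}$ equal $(1+o(1))\,k\log(P/k)$.
3. If $r/n\to1$, then $N_{\rm loc}=2^{(1+o(1))kn}$ and $N_{\rm st}=3^{(1+o(1))kn}$.

To leading order, $k\log(P/k)$ is the logarithm of the number of ways to choose $k$ patterns. Since $2^r\le P\le2^n$, it is also the leading term of $\log N_{\rm loc}$ in part 3.

**Remark 2.1.** For fixed $r$, the global optimum is the value of a convex program of polynomial size [1, 2]. The same problem can have $n^{(r-2+o(1))n}$ local minimum values at every width $m\ge n$. This is compatible with [11], where most activation regions of a very wide network are shown to be free of spurious minima. Our minima use at most $n$ different patterns.

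### 2.1 From subsampled programs to local minima and back

The upper bounds come from counting subsampled programs.

**Lemma 2.1.** Let $T$ be the number of vectors $\operatorname{sign}(Xu)$ with $u\in\mathbb R^d$, and let $k=\min(m,n)$. Then $F$ has at most $\sum_{i\le k}\binom{2P}{i}$ local minimum values and at most $\sum_{i\le k}\binom Ti$ stationary values. Moreover, every program (2) has the same optimal value as a program on at most $n$ of its blocks.

For the lower bounds we need a test for local minimality that treats one neuron at a time.

**Lemma 2.2.** Let $w_1,\dots,w_k\neq0$ and $\sigma_j\in\{\pm1\}$, and put $v=y-\sum_j\sigma_j(Xw_j)_+$. Suppose that each function
$$\Phi_j(w)=\beta\|w\|-\sigma_jv^T(Xw)_+$$
vanishes at $w_j$ and is nonnegative near $w_j$. Then the network with
$$(u_j,\alpha_j)=\big(w_j/\|w_j\|^{1/2},\ \sigma_j\|w_j\|^{1/2}\big)$$
is a local minimum. It is strict if the vectors $(Xw_j)_+$ are linearly independent. Splitting a neuron gives a local minimum with the same value at every width $m>k$.

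The difficulty is to make *one* label vector pass this test for very many sets of neurons, with every neuron nonzero and all values distinct. The next three sections do this in three settings. All proofs are in the appendix.

## 3 Low-rank data

**Theorem 3.1.** Let $k,\ell\ge1$ and $q\ge2$ be integers with $q^\ell\ge k$. There are $k+1+4q\ell$ labeled samples in $\mathbb R^{\ell+1}$ and a $\beta>0$ for which the network of width $k$ has at least $\lfloor q^\ell/k\rfloor^k$ strict local minima with distinct values.

The construction spends $4q\ell$ samples to create a grid of $q^\ell$ sites in weight space. Each site can trap a neuron of either output sign. The other $k+1$ samples pose a regression problem in which each site supplies one feature. Choosing one site from each of $k$ groups and solving the least squares problem then produces a local minimum. Because both signs can be trapped, no choice is lost to a negative regression coefficient.

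The minima are strict and their values are distinct. The count at width $k$ therefore survives small perturbations of the data, including perturbations into general position.

**Remark 3.1.** Superexponential growth begins at rank three. For $r=2$ and $m\ge n$, Lemma 2.1 gives at most $2^{O(n)}$ values. Theorem 3.1 with $\ell=1$ and $q=2k$ gives $2^{\Omega(n)}$.

## 4 Full-rank data

**Theorem 4.1.** For large $n$ and all $m\ge n$,
$$2^{n^2-Cn\log n}\le N_{\rm loc}(n,n,m)\le2^{n^2},\qquad 3^{n^2-Cn\log n}\le N_{\rm st}(n,n,m)\le3^{n^2}.$$
For a suitable $\beta$, each lower bound holds for almost every $(K,y)$ in a nonempty open set. On that set, the samples are nearly orthonormal with negative pairwise inner products, and the labels lie in $[1/2,3]$.

The values are separated by the following lemma.

**Lemma 4.1.** Fix $\beta>0$. For almost every $(K,y)$ with $K\succ0$, the following holds whenever $XX^T=K$. Suppose $\theta$ and $\theta'$ are stationary, $F(\theta)=F(\theta')$, and the hidden weights of $\theta$ are linearly independent. Then every nonzero neuron $(u',\alpha')$ of $\theta'$ satisfies $u'/\alpha'=u_j/\alpha_j$ for some $j$.

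There are at most $2^{n+1}$ dichotomy blocks. By Lemma 2.1, all programs made from them have together at most $2^{n^2}$ optimal values when $n\ge6$. This gives the next result.

**Corollary 4.1.** There are datasets on which, for $m\ge n$, at most a fraction $(2/3)^{n^2-O(n\log n)}$ of the stationary values are optimal values of subsampled dichotomy programs.

So the trichotomies of [3] cannot be replaced by dichotomies, contrary to [1, Theorem 2.2]. The failure is already visible with two samples.

**Example 4.1.** Take $x_1=(1,-1)$, $x_2=(0,1)$, $y=(2,2)$ and $\beta=1$. The neuron $u=(1,0)$, $\alpha=1$ has residual $v=(1,2)$. It is Clarke stationary, with slope $1/2$ assigned to the kink at $x_2$.

The cone of each nonzero pattern contains one of $w=(1,\pm1)$. Both satisfy $v^T(Xw)_+=2>\|w\|$, which violates (3). A program without a nonzero positive block cannot predict $(1,0)$ at all. Hence no subsampled dichotomy program has this optimum.

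## 5 Gaussian data

The preceding datasets were designed to have many minima. In high dimension, an exponent of order $n^2$ also occurs for random inputs.

**Theorem 5.1.** Let $d\ge Cn^2$, let $X$ have independent $N(0,1/d)$ entries, and fix any $y^0\in\{\pm1\}^n$. With probability tending to one as $n\to\infty$, the following holds for all $m\ge n$, all $0<\beta\le c\sqrt n$ and all $y$ with $\|y-y^0\|\le c$. The objective has at least $2^{cn^2}$ local minima with pairwise different sets of activation patterns.

If $\beta$ is fixed and $y$ is drawn independently from a density on this ball, these minima almost surely have distinct values. The number of local minimum values is then $2^{\Theta(n^2)}$.

The proof first finds an exponentially large pool of patterns that a neuron has no incentive to leave. It then solves a program (2) on $\Theta(n)$ random members of the pool. A sign-flip argument shows that, with constant probability, the group Lasso keeps a constant fraction of them.

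## 6 Conclusion

Up to constants in the exponent, a two-layer ReLU network can have as many local minimum values as its convex program permits. When $r/n$ tends to $0$ or $1$, the constant is attained as well.

Our results count values. They do not bound the gaps between them, and they do not say which ones gradient descent reaches. The leading constant when $r/n$ has a limit in $(0,1)$ remains open, as does the count for Gaussian data with $d\ll n^2$.

# Appendix

## A Proof of Lemma 2.1

The Clarke subdifferential is the convex hull of limits of gradients, and any null set may be avoided when taking the limits [16, Theorem 2.5.1]. Hence a stationary point with residual $v=y-f_\theta$ satisfies

$$\beta\alpha_j=v^T(Xu_j)_+,\qquad \beta u_j=\alpha_jX^Tz_j,\qquad z_j=\delta_j\odot v. \tag{4}$$

Here $\delta_{ji}=1$ if $x_i^Tu_j>0$, $\delta_{ji}=0$ if $x_i^Tu_j<0$, and $\delta_{ji}\in[0,1]$ otherwise. If the rows of $X$ are independent, the sides of all kinks can be chosen independently. In that case (4) is also sufficient for stationarity.

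Multiplying the second equation by $u_j^T$ and using the first gives $\|u_j\|=|\alpha_j|$. Thus $\|X^Tz_j\|=\beta$ for each nonzero neuron.

**Stationary points.** Let $\tau=\operatorname{sign}(Xu_j)$ for a nonzero neuron. On the trichotomy block of $\tau$,
$$v^TD_{S(\tau)}Xw=z_j^TXw\le\beta\|w\|,$$
with equality at $w=\alpha_ju_j$. By (3), $F(\theta)$ is the optimal value of a program on at most $m$ trichotomy blocks, and $v$ is its residual.

**Local minima.** For each nonzero neuron, choose a closed chamber containing $w_j=|\alpha_j|u_j$. Take its dichotomy block with the sign of $\alpha_j$. On these cones, the parametrization in Lemma 2.2 identifies (2) with $F$. So $(w_j)$ is a local, and hence global, minimum of (2).

**Reduction to $n$ blocks.** By Carathéodory's theorem for cones, $\sum_jA_jw_j$ is a nonnegative combination of at most $n$ of its terms. Rescaling the $w_j$ accordingly preserves $v$ and (3), and therefore the optimal value. Repeated blocks can be merged. Counting sets of at most $k$ blocks finishes the proof. ∎

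## B Proof of Lemma 2.2

Put $f=y-v$. For $\theta'$ near the given network, set $w_j'=|\alpha_j'|u_j'$. Expanding the square gives

$$F(\theta')=\frac{\|y\|^2-\|f\|^2}{2}+\frac12\|f_{\theta'}-f\|^2+\sum_j\Phi_j(w_j')+\frac\beta2\sum_j\big(\|u_j'\|-|\alpha_j'|\big)^2 .$$

The last three terms are nonnegative and vanish at the given network. This proves local minimality. By homogeneity, the hypothesis is preserved when $w_1$ is replaced by several positive multiples of itself that sum to $w_1$. This proves the claim about splitting.

For strictness, suppose all three terms vanish. Since $w_j'$ is near $w_j$, the map $w\mapsto(Xw)_+$ is affine on the segment between them. Unless $w_j'$ is a positive multiple of $w_j$, the function $\Phi_j$ is then negative at the midpoint, a contradiction. Linear independence and $f_{\theta'}=f$ now give $w_j'=w_j$. The last term then determines $\theta'$. ∎

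## C Proof of Theorem 3.1

We consider hidden weights proportional to $(t,1)$ with $t\in\mathbb R^\ell$. A sample $x$ is specified by the affine function $t\mapsto x^T(t,1)$.

**Regression samples.** The map $\pi(t)=\sum_{l=1}^\ell q^{l-1}t_l$ sends the grid $\{0,\dots,q-1\}^\ell$ bijectively onto $\{0,\dots,q^\ell-1\}$. Put $L=\lfloor q^\ell/k\rfloor$ and $\xi_i=iL-\frac12$. For $j\in[k]$, *group $j$* consists of the $L$ grid points with $\xi_{j-1}<\pi(p)<\xi_j$. A *transversal* picks one point $p_j$ from each group, so there are $L^k$ transversals.

Take $k+1$ samples with affine functions $\pi(t)-\xi_i$ for $i=-1,\dots,k-1$. Write
$$a(p)=\big((\pi(p)-\xi_i)_+\big)_i\in\mathbb R^{k+1}.$$
Linear functionals of $a(p)$ give all continuous piecewise affine functions of $\pi(p)\in[\xi_0,\xi_k]$ with knots $\xi_1,\dots,\xi_{k-1}$.

Fix a transversal and a point $p$ in any group. Some such function is nonzero at $p$ and vanishes at all transversal points other than $p$. To construct it, first choose it on the interval containing $\pi(p)$. Then extend it outward, choosing each new slope to produce the required zero.

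It follows that $a(p_1),\dots,a(p_k)$ are independent, and that different transversals have different spans. A generic label vector $\bar y\in\mathbb R^{k+1}$ therefore has two properties:

- For every transversal, all least squares coefficients of $\bar y$ on $a(p_1),\dots,a(p_k)$ are nonzero.
- The $L^k$ residual norms are distinct.

Fix such a $\bar y$.

**Trapping samples.** Let
$$\psi(s)=-(s+2)_++2(s+1)_+-2(s-1)_++(s-2)_+=:\sum_{e\in\{\pm1,\pm2\}}\gamma_e(s-e)_+ .$$
This function vanishes outside $[-2,2]$. It has minimum $-1$ at $-1$ and maximum $1$ at $1$, with adjacent slopes $\pm1$.

Let $\eta>0$ be small and set $\beta=\eta$. For each $l\in[\ell]$, each $g\in\{0,\dots,q-1\}$ and each $e$, add a sample with affine function $\eta(t_l-g-\eta e)$ and label $\eta^{-3/2}\gamma_e$. Summing over these $4q\ell$ samples gives
$$\Psi(t):=\sum_iy_i\big(x_i^T(t,1)\big)_+=\sqrt\eta\sum_{l,g}\psi\Big(\frac{t_l-g}{\eta}\Big).$$

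Fix a transversal, let $\sigma_j$ be the signs of its least squares coefficients, and put $t^j=p_j+\sigma_j\eta\mathbf 1$. For $t$ near $t^j$,
$$\sigma_j\Psi(t)=\ell\sqrt\eta-\eta^{-1/2}\|t-t^j\|_1. \tag{5}$$

**The local minimum.** Consider the quadratic
$$Q(\lambda)=\frac12\Big\|\sum_j\lambda_j\sigma_j\big(X(t^j,1)\big)_+-y\Big\|^2+\beta\sum_j\lambda_j\|(t^j,1)\|.$$
Let $Q_0$ be half the sum of the squared trapping labels. The trapping samples contribute $Q_0-\ell\sqrt\eta\sum_j\lambda_j+O(\eta^2\|\lambda\|^2)$ to $Q$. As $\eta\to0$, the coefficients of $Q-Q_0$ therefore converge to those of the strictly convex quadratic
$$\frac12\Big\|\sum_j\lambda_j\sigma_ja(p_j)-\bar y\Big\|^2.$$
For small $\eta$, the minimizer $\lambda$ of $Q$ is thus bounded and positive. The minimum values for different transversals are distinct.

Take $w_j=\lambda_j(t^j,1)$. The equation $\partial Q/\partial\lambda_j=0$ says that $\Phi_j(t^j,1)=0$. The function $\Phi_j(t,1)+\sigma_j\Psi(t)$ does not involve the trapping labels, so its Lipschitz constant stays bounded as $\eta\to0$. By (5),
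$$\Phi_j(t,1)\ge\big(\eta^{-1/2}-O(1)\big)\|t-t^j\|_1\ge0$$
near $t^j$. By homogeneity, $\Phi_j\ge0$ near $w_j$.

The vectors $(Xw_j)_+$ are independent for small $\eta$. Lemma 2.2 gives a strict local minimum with value $\min Q$. One choice of $\eta$ works for all of the finitely many transversals. ∎

## D Proof of Lemma 4.1

**Equal values give equal residuals.** Fix a set of trichotomy blocks. Its optimal value depends on $X$ only through $K$, and it is semialgebraic in $(K,y)$. As a function of $y$, it is the Moreau envelope of a closed convex function. It is therefore $C^1$, and its gradient is the residual.

Two $C^1$ functions have equal gradients almost everywhere on the set where they agree. There are finitely many sets of blocks. By Appendix A, outside a null set of $(K,y)$, stationary points with equal values have the same residual $v$.

**Stationarity in terms of $K$.** For a sign vector $\tau$ with sets $S$ and $Z$, define $z_\tau(K,v)$ to equal $v$ on $S$, $-K_{ZZ}^{-1}K_{ZS}v_S$ on $Z$, and zero elsewhere. Put $h_\tau=z_\tau^TKz_\tau$. Since $Kz_\tau$ vanishes on $Z$, we have $\nabla_Kh_\tau=z_\tau z_\tau^T$.

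In (4), a nonzero neuron with sign vector $\tau_j$ has $z_j=z_{\tau_j}(K,v)$. With $\lambda_j=\alpha_j^2/\beta$, a stationary point with $k$ nonzero neurons satisfies

$$y=v+\sum_{j=1}^k\lambda_jD_{S(\tau_j)}Kz_{\tau_j}(K,v),\qquad h_{\tau_j}(K,v)=\beta^2. \tag{6}$$

**A dimension count.** Fix $\tau_0,\dots,\tau_k$ with $k\le n$. Consider the pairs $(K,v)$ for which all $k+1$ equations $h_{\tau_j}=\beta^2$ hold and the matrices $z_{\tau_j}z_{\tau_j}^T$ are independent. These pairs form a manifold of codimension $k+1$. The first equation of (6) adds only $k$ parameters $\lambda_j$, so the resulting pairs $(K,y)$ form a null set. Remove these finitely many null sets.

Now let $z'$ belong to a nonzero neuron of $\theta'$. The vectors $z_j$ of $\theta$ are independent, so the previous paragraph gives
$$z'z'^T=\sum_j\kappa_jz_jz_j^T.$$
The rank of the right side is the number of nonzero $\kappa_j$. Thus $z'$ is a multiple of one $z_j$.

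The multiple has modulus one because $\|X^Tz'\|=\|X^Tz_j\|=\beta$. It is positive because both vectors have the form $\delta\odot v$ with $\delta\ge0$. So $z'=z_j$, and (4) gives $u'/\alpha'=u_j/\alpha_j$. ∎

## E Proofs of Theorems 4.1 and 2.1

### E.1 Proof of Theorem 4.1

The upper bounds follow from Lemma 2.1, using $2P\le2^{n+1}$, $T\le3^n$ and $\sum_{i\le k}\binom Ni\le(eN/k)^k$.

Fix a positive vector $y^0$ and $\beta>0$. Call a tuple $(\tau_1,\dots,\tau_k)$, with $S_j=S(\tau_j)$, *admissible* if:

- the vectors $1_{S_j}$ are independent;
- for some $\lambda^0>0$, the entrywise quotient $v^0=y^0/(\mathbf 1+\sum_j\lambda_j^01_{S_j})$ satisfies $\|v^0_{S_j}\|=\beta$ for every $j$.

**Admissible tuples are realized.** At $(K,y)=(I,y^0)$, the pair $(v^0,\lambda^0)$ solves (6). The Jacobian in $(v,\lambda)$ is
$$\begin{pmatrix}\operatorname{diag}(y^0/v^0)&A\\2A^T&0\end{pmatrix},\qquad A=\big[v^0_{S_1}\ \cdots\ v^0_{S_k}\big].$$
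It is invertible because $A$ has independent columns. For $(K,y)$ near $(I,y^0)$, the implicit function theorem gives a nearby solution with $v>0$ and $\lambda>0$.

Assume also that all off-diagonal entries of $K$ are negative. The Neumann series for $K_{ZZ}=2I-(2I-K_{ZZ})$ shows that $K_{ZZ}^{-1}$ is entrywise nonnegative. Hence $z_j=z_{\tau_j}$ is nonnegative and small on $Z(\tau_j)$. In particular, $0\le z_j\le v$ there.

The vector $Kz_j$ is positive on $S_j$ by continuity, and it is zero on $Z(\tau_j)$. It is negative elsewhere, because the off-diagonal entries of $K$ are negative. Therefore
$$\alpha_j=\sqrt{\beta\lambda_j},\qquad u_j=\alpha_jX^Tz_j/\beta$$
satisfy (4), with $\operatorname{sign}(Xu_j)=\tau_j$.

By continuity, the $u_j$ are independent, and so are the $(Xu_j)_+$. If no $\tau_j$ has a zero, then $\Phi_j(w)=\beta\|w\|-z_j^TXw\ge0$ near $w_j=\alpha_ju_j$, with equality at $w_j$. In that case the point is a strict local minimum.

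One neighborhood of $(I,y^0)$ works for all admissible tuples. By Lemma 4.1, for almost every $(K,y)$ as above, two tuples give the same value only if they are permutations of each other. Larger widths are reached by splitting neurons.

**Counting admissible tuples.** Use the alphabet $\{+,-\}$ for local minima and $\{+,0,-\}$ for stationary points. Let $\nu\in\{2,3\}$ be its size, and let $N$ be the corresponding count.

For a uniformly random word $\tau$, some value $n_+$ of $|S(\tau)|$ has probability at least $1/(n+1)$. In a subspace of dimension $j$, some $j$ coordinates determine the others. So $1_{S(\tau)}$ lies in that subspace with probability at most $(2/3)^{n-j}$, as in [14].

Let $k\le n-\log_{3/2}(2n+2)$. Choosing words one at a time gives at least $\nu^{kn}(2n+2)^{-k}$ tuples with independent $1_{S_j}$ and all $|S_j|=n_+$. At least a fraction $(k+1)^{-n}$ of them share the same sum $\sum_j1_{S_j}$. These tuples are admissible for
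$$y^0=\mathbf 1+\frac1k\sum_j1_{S_j},\qquad \lambda_j^0=\frac1k,\qquad \beta=\sqrt{n_+}.$$
Thus, for $m\ge k$,
$$N\ge\frac{\nu^{kn}}{k!\,(2n+2)^k\,(k+1)^n}. \tag{7}$$
The largest permitted $k$ proves Theorem 4.1. ∎

We also record a bound for small $k$. Suppose $\nu^k$ divides $n$. Take the tuples in which each of the $\nu^k$ possible rows $(\tau_{1i},\dots,\tau_{ki})$ occurs equally often. Their vectors $1_{S_j}$ are independent, since each $S_j$ has a point lying in no other set. By symmetry, all these tuples are admissible for $y^0=\mathbf 1$, $\lambda^0=\mathbf 1$ and one common $\beta$. Their number is the largest multinomial coefficient, so
$$N\ge\frac{\nu^{kn}}{k!\,(n+1)^{\nu^k}}. \tag{8}$$

### E.2 Proof of Theorem 2.1

Put $\ell=r-1\ge2$. Each nonzero sign vector is a chamber of the arrangement induced on an intersection of $i\le\ell$ independent hyperplanes. Hence
$$T\le1+\sum_{i\le\ell}\binom niP(n-i,r-i)\le1+2\sum_{j\le\ell}2^j\binom nj\le3(2en/\ell)^\ell .$$
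The last expression also bounds $P$. In the other direction, $P\ge\max\{(n/\ell)^\ell,\ 2^r,\ n^2-n\}$. Consequently
$$\log(P/k)\asymp\log P\asymp\ell\log(2n/\ell).$$
Lemma 2.1 gives $\log N_{\rm st}\le k\log(P/k)+O(k\ell)$. This proves the upper bounds in parts 1 and 2.

**Lower bound in part 1.** Apply Theorem 3.1 with
$$\ell'=\min(\ell,\lfloor n/32\rfloor),\qquad q=\lfloor n/(16\ell')\rfloor\ge2,\qquad k'=\lceil k/2\rceil.$$
This uses at most $n$ samples, and $\ell'\log q\asymp\log P$. For large $n$ we have $q^{\ell'}\ge n^{3/2}$. To see this, use $q\ge2$ if $\ell'\ge2\log_2n$, and use $\ell'\ge2$ otherwise. Hence $\lfloor q^{\ell'}/k'\rfloor\ge q^{\ell'/4}$, which gives the bound.

**Lower bound in part 2.** Fix a small $\epsilon>0$. Apply Theorem 3.1 with $q=\lfloor\epsilon n/(4\ell)\rfloor$ and $k'=\min(k,\lfloor(1-\epsilon)n\rfloor-1)$. This gives
$$\log N_{\rm loc}\ge(1-2\epsilon)\,k\,\big(\log(P/k)-O_\epsilon(\ell)\big).$$
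Since $\ell=o(\log(P/k))$, letting $\epsilon\to0$ proves the claim.

**Part 3.** The upper bounds follow from $2P\le2^{n+1}$ and $T\le3^n$. For the lower bounds, pass to a subsequence along which $k\to\infty$ or $k$ is constant. In the first case, apply (7) with $r$ samples and $\min(k,\lfloor r-C\log r\rfloor)$ neurons. In the second case, apply (8) with $\nu^k\lfloor r/\nu^k\rfloor$ samples. ∎

## F Proof of Theorem 5.1

After negating the labels and output weights if necessary, $J=\{i:y_i^0=1\}$ has at least $n/2$ elements. Put $E=K-I$ and $\varepsilon=4\sqrt{n/d}$. With probability at least $1-2e^{-n/8}$, all singular values of $X$ lie within $1.5\sqrt{n/d}$ of $1$ [17, Theorem II.13]. We may therefore assume $\|E\|\le\varepsilon$.

We use a small absolute constant $\zeta$ and assume
$$\varepsilon\sqrt n\le\zeta,\qquad\|y-y^0\|\le\zeta,\qquad\beta\le\zeta\sqrt n.$$
A large absolute constant $L$ is fixed in Step 6. Implied constants depend on neither $\zeta$ nor $L$, and $n$ is large.

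**Step 1: samples that can be switched off.** With probability tending to one, there is a set $B\subseteq J$ of even size $b\ge c_Ln$, where $c_L>0$ depends only on $L$, such that
$$(E1_J)_i\le-L\varepsilon,\qquad(E1_B)_i\ge-4\varepsilon\qquad(i\in B). \tag{9}$$

Let $h=\sum_{i\in J}x_i$. Given $h$, the numbers $(E1_J)_i=x_i^Th-1$ for $i\in J$ are distributed as
$$\frac{\|h\|^2}{|J|}-1+\frac{\|h\|}{\sqrt d}(G_i-\bar G),$$
where the $G_i$ are independent standard normals with average $\bar G$. With high probability, $\|h\|^2/|J|-1=o(\varepsilon)$, $\bar G=o(1)$ and $\|h\|/\sqrt d\ge\varepsilon/6$. So the set $B^*=\{i:G_i\le-7L\}$ has linear size and satisfies the first inequality.

Start from $B=B^*$, and repeatedly delete any $i\in B$ with $(E1_B)_i<-3\varepsilon$. Each deletion increases $1_B^TE1_B$ by at least $5\varepsilon$. This quantity stays within $\pm\varepsilon|B^*|$, so at most $2|B^*|/5$ indices are deleted. Deleting one more for parity, if needed, gives (9).

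**Step 2: a pool of patterns.** Extend vectors in $\{\pm1\}^B$ by zero outside $B$. There are a number $e_0$ and a set $\mathcal G=-\mathcal G\subseteq\{\pm1\}^B$ with $|\mathcal G|\ge2^{0.8b}$ such that every $s\in\mathcal G$ satisfies
$$\mathbf 1^Ts=0,\qquad s_i(Es)_i\ge-76\varepsilon\ \ (i\in B),\qquad|s^TEs-e_0|\le\varepsilon. \tag{10}$$

Start from any $s$ with $\mathbf 1^Ts=0$. Flip a coordinate whenever this increases $s^TEs-100\varepsilon|\mathbf 1^Ts|$ by more than $100\varepsilon$. The process stops within $b/50$ flips.

Flipping coordinate $i$ changes $s^TEs$ by $-4s_i(Es)_i+4E_{ii}$. So the final vector satisfies the second condition in (10). If its sum were nonzero, every coordinate with the majority sign would have $s_i(Es)_i\ge24\varepsilon$. This contradicts $\|Es\|\le\varepsilon\sqrt b$.

A Hamming ball of radius $b/50$ has at most $2^{0.15b}$ points. Hence at least $\binom b{b/2}2^{-0.15b}$ vectors satisfy the first two conditions. Divide the range of $s^TEs$ into $b$ intervals of length $2\varepsilon$, and keep the most populated one. All three conditions are invariant under $s\mapsto-s$.

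**Step 3: a random list.** Draw $s^1,\dots,s^M$ independently and uniformly from $\mathcal G$, where $M=\lfloor10^{-5}b\rfloor$. Put $R=10^4$. Call the list *good* if:

- (a) each $s^j$ is at distance at least $\sqrt b/10$ from the span of the others;
- (b) every point in the convex hull of the list has norm at least $6$;
- (c) the average $\hat s$ satisfies $\|\hat s\|\le R$ and $\|\hat s\|_\infty\le\frac12$.

We show that the list is good with probability at least $0.9$.

For (a), take a subspace of dimension at most $M$. Cover its ball of radius $\sqrt b$ by $21^M$ balls of radius $\sqrt b/10$. A cube point within $\sqrt b/10$ of the subspace is within $\sqrt b/5$ of a center. Two such points with the same center differ in at most $0.04b$ coordinates. So there are at most $21^M2^{b/4}$ such points in total. Thus (a) fails with probability at most $M\,21^M2^{b/4}/|\mathcal G|=o(1)$.

When (a) holds, let $e^1,\dots,e^M$ be the dual basis in the span of the list. Then $\|e^j\|\le10/\sqrt b$, and $e=\sum_je^j$ has inner product $1$ with every $s^j$. Negating one $s^j$ preserves the law of the list and property (a), and it negates only $e^j$. Therefore
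$$\mathbb E\big[\|e\|^2\,1_{(a)}\big]\le100M/b\le10^{-3}.$$
Property (b) holds whenever $\|e\|\le1/6$. So the probability that (a) holds and (b) fails is at most $0.036$.

Finally, $\mathbb E\|\hat s\|^2=b/M$. Markov's and Hoeffding's inequalities show that (c) fails with probability at most $0.01$.

**Step 4: the subsampled program.** For $s\in\mathcal G$, define
$$S(s)=J\setminus\{i\in B:s_i=-1\},\qquad\mathcal C=\{w:x_i^Tw\le0\text{ for all }i\notin J\}.$$
For each list, write $S_j=S(s^j)$. Fix a solution $(w_j)$ of (2) with blocks $(D_{S_j}X,\mathcal C)$ and label vector $y_J$. Its residual $v$ is supported on $J$.

For $S=S(s)$, let $g(s)$ be the projection of $X^Tv_S$ onto $\mathcal C$, and put $H(s)=\|g(s)\|^2$. Moreau's decomposition gives
$$g(s)=X^T(v_S-\mu),$$
where $\mu=\mu(s)\ge0$ is supported outside $J$ and $\mu^TK\mu=\mu^TEv_S$. Consequently
$$\|\mu\|\le2\varepsilon\|v\|,\qquad H(s)=v_S^TKv_S+O(\varepsilon^2\|v\|^2),\qquad\big\|(Xg(s)-Kv_S)_J\big\|\le2\varepsilon^2\|v\|. \tag{11}$$
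By (3), $H(s^j)\le\beta^2$ and $w_j=\lambda_jg(s^j)$ with $\lambda_j\ge0$. We take $\lambda_j=0$ when $w_j=0$, so $H(s^j)=\beta^2$ whenever $\lambda_j>0$.

Now assume the list is good. We first determine the form of $v$.

By (c), each $i\in J$ belongs to at least a quarter of the $S_j$. Averaging the inequalities $H(s^j)\le\beta^2$ gives $\|v\|\le3\beta$. Put $\Lambda=\sum_j\lambda_j$. From $\beta^2\Lambda=v^T(y_J-v)$ and $\|y_J-v\|\le2\beta\Lambda$, we obtain
$$\sqrt n/4\le\beta\Lambda\le4\sqrt n.$$
In particular, $\Lambda\ge1$. By (11), there is a vector $\rho$ with $\|\rho\|\le\zeta+O(\varepsilon\beta\Lambda)=O(\zeta)$ such that
$$v_i\Big(1+\sum_{j:\,i\in S_j}\lambda_j\Big)=1+\rho_i\qquad(i\in J). \tag{12}$$

Define
$$a=\frac2{2+\Lambda},\qquad a_0=\frac1{1+\Lambda},\qquad v^0=a_01_{J\setminus B}+a1_B,$$
$$\bar s=\frac1\Lambda\sum_j\lambda_js^j,\qquad\gamma=\frac\Lambda{2+\Lambda},\qquad t_i=\frac1{1+\gamma\bar s_i}-1.$$
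Then $a/2\le a_0\le a$, $a\asymp\beta/\sqrt n$, $\varepsilon\beta=O(\zeta a)$, $\frac13\le\gamma<1$ and $t_i\ge-\frac12$. Equation (12) becomes
$$v_i=v_i^0(1+\rho_i)(1+t_i).$$
Since $\bar s_i=-t_i/(\gamma(1+t_i))$, we have
$$\|\bar s\|\le6\|t\|,\qquad\sum_i\bar s_i(2t_i+t_i^2)\le-\|t\|^2. \tag{13}$$
By (b), $\|t\|\ge1$. Hence $\|v-v^0\|=O(a\|t\|)$.

Next we show that $H$ is nearly affine on $\mathcal G$. Write $v_S=\bar v+\frac12s\odot v$, where $\bar v=v-\frac12v_B$. Up to a term independent of $s$, the quantity $v_S^TKv_S$ equals
$$\tfrac12s^T(v\odot v)+s^T(v\odot E\bar v)+\tfrac14(s\odot v)^TE(s\odot v).$$
By (10), the last term is $\frac14a^2e_0+O(\zeta a^2\|t\|)$. Since $\mathbf 1^Ts=0$, there is a number $H_0$ such that, for all $s\in\mathcal G$,
$$\frac{2H(s)}{a^2}=H_0+s^T\omega+O(\zeta\|t\|),\qquad\omega_i=\frac{v_i^2+2v_i(E\bar v)_i}{a^2}-1\quad(i\in B). \tag{14}$$

Because $\|E\bar v\|=O(\zeta a)$, we can write $\omega_i=2t_i+t_i^2+(1+t_i^2)\rho_i'$ with $\|\rho'\|=O(\zeta)$. For any $p\in[-1,1]^B$, it follows that
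$$p^T\omega=\sum_ip_i(2t_i+t_i^2)+O(\zeta)\big(\|p\|+\|t\|^2\big).$$

Average (14) over the list twice, once uniformly and once with weights $\lambda_j/\Lambda$. Using (c) for the first average and (13) for the second gives
$$H_0-2R\|t\|-\big(\tfrac12+O(\zeta)\big)\|t\|^2\ \le\ \frac{2\beta^2}{a^2}\ \le\ H_0-\big(1-O(\zeta)\big)\|t\|^2.$$
For small $\zeta$, this has two consequences. First, $\|t\|\le5R$, and so
$$\|v-v^0\|=O(a),\qquad v_i\ge a/3\quad(i\in J). \tag{15}$$
Second, adding (14) for $s$ and $-s$ and using the right-hand inequality gives
$$H(s)+H(-s)>2\beta^2\qquad(s\in\mathcal G). \tag{16}$$

**Step 5: many blocks are nonzero.** Call $j$ *active* if $w_j\ne0$. Compare a good list with the list obtained by negating $s^j$.

Suppose $j$ were inactive in both. Then both solutions would be optimal for the program without block $j$, so they would have the same residual. This would give $H(s^j)\le\beta^2$ and $H(-s^j)\le\beta^2$, contradicting (16).

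Negating $s^j$ preserves the law of the list. Hence $2\,\mathbb P(j\text{ is active})\ge0.9$, and the expected number of active indices is at least $0.45M$. With probability at least $0.15$, the list is therefore good and has at least $M/4$ active indices.

The vectors in a good list are distinct. A given set of at least $M/4$ vectors is contained in the random list with probability at most $(M/|\mathcal G|)^{M/4}$. So good lists produce at least
$$0.15\,(|\mathcal G|/M)^{M/4}\ge2^{cn^2}$$
different sets of active vectors.

**Step 6: each set gives a local minimum.** Fix a good list, and let $s$ be active, with $S=S(s)$. For $i\in S$, (11) and (15) give
$$x_i^Tg(s)=v_i+O(\zeta a)>0.$$
For $i\in J\setminus S$, we have $i\in B$ and $s_i=-1$. Also
$$v^0_S=a_01_J-\big(a_0-\tfrac a2\big)1_B+\tfrac a2s.$$
Equations (9)–(11) and (15) now give
$$x_i^Tg(s)=(Ev_S^0)_i+O(\varepsilon a)\le-\tfrac12L\varepsilon a+O(\varepsilon a)<0$$
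once $L$ is large. Therefore $(Xw_j)_+=D_{S_j}Xw_j$ for every $j$, and each active neuron has strict signs on $J$.

It remains to fit the negative labels. If $J^c\ne\emptyset$, solve (2) with label vector $-y_{J^c}$ and the single block
$$\big(D_{J^c}X,\ \{w:x_i^Tw\le0\text{ for all }i\in J\}\big).$$
Denote its residual by $v'$ and its solution by $w'=\lambda'g'$, where $g'=X^T(v'-\mu')$. The arguments for (11) and (12) give
$$\|v'\|\le3\beta,\qquad\|\mu'\|\le2\varepsilon\|v'\|,\qquad\beta\lambda'\le4\sqrt n,\qquad(1+\lambda')v_i'=1+O(\zeta)\quad(i\notin J).$$
Thus $v_i'=\Omega(a)$ and $x_i^Tg'>0$ for $i\notin J$. The vectors $\mu$ and $\mu'$ have norm $O(\zeta a)$, so $0\le\mu\le v'$ and $0\le\mu'\le v$. If $J^c=\emptyset$, set $v'=0$ and omit this block.

Form the network with the active $w_j$ as positive neurons and with $w'$, if it is nonzero, as a negative neuron. It has at most $M+1\le n$ neurons, and its residual is $v-v'$. For $w$ near an active $w_j$,
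$$(v-v')^T(Xw)_+=v_{S_j}^TXw-v'^T(Xw)_+\le\big(v_{S_j}-\mu(s^j)\big)^TXw=g(s^j)^Tw\le\beta\|w\|,$$
with equality at $w_j$. The same calculation, using $\mu'\le v$, applies to $w'$. Lemma 2.2 proves the first assertion of the theorem.

**Step 7: the values are distinct.** We check that the hidden weights are independent. Suppose $\sum_j\kappa_jg(s^j)+\kappa'g'=0$. The rows of $X$ are independent, so
$$\sum_j\kappa_jv_{S_j}=\kappa'\mu',\qquad\kappa'v'=\sum_j\kappa_j\mu(s^j).$$
We have $1_{S_j}=(1_J-\frac121_B)+\frac12s^j$, and the first summand is orthogonal to every vector in the list. By (a) and (15), followed by the bounds on $\mu'$ and $\mu$,
$$\frac{a\|\kappa\|_1}{3\sqrt n}\le\Big\|\sum_j\kappa_jv_{S_j}\Big\|\le2\varepsilon\|\kappa'v'\|\le12\varepsilon^2\beta\|\kappa\|_1=O(\zeta^2)\frac{a\|\kappa\|_1}{\sqrt n}.$$
Hence $\kappa=0$, and then $\kappa'=0$ if the negative block is present.

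If $y$ is drawn independently from a density, then $(K,y)$ has a density, so Lemma 4.1 applies almost surely. For a positive neuron, $Xu/\alpha$ has negative entries in $J$, and its signs determine $s$. For the negative neuron, $Xu/\alpha$ has no negative entries in $J$. Two of our networks with equal values must therefore have the same set of active vectors.

This gives $2^{cn^2}$ distinct values. Lemma 2.1 supplies the matching upper bound. ∎
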